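# The number of symmetric stable sources needed for a spurious minimum of the mutual information

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pham and Vrins exhibited two bimodal sources for which the mutual information and the negentropy acquire spurious optima under the same condition. This letter treats unimodal sources for which the outcome depends on how many sources there are. For $K$ independent symmetric stable sources with a common exponent $\alpha$, the unconstrained mutual information has no spurious local minimum if $\alpha\le1$, nor if $1<\alpha<2$ and $K<1+(2-\alpha)/(\alpha-1)^2$. Finite projective planes yield strict spurious minima for every $\alpha\in(1,2)$ and all large $K$. They also show that the bound is asymptotically exact: the least $K$ admitting a spurious minimum is asymptotic to $(\alpha-1)^{-2}$ as $\alpha\downarrow1$. Finally, for seven sources following a suitable mixture of two centered normal densities, the mutual information has a spurious minimum although the negentropy has no spurious maximum.**

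***Index Terms*—Blind source separation. Mutual information. Negentropy. Stable distributions. Projective planes.**

## I. Introduction

In blind source separation one observes $\mathbf X=\mathbf{AS}$, where $\mathbf S$ has $K$ independent components and $\mathbf A$ is an unknown invertible matrix. An unmixing matrix $\mathbf B$ produces the outputs $\mathbf Y=\mathbf{BX}=\mathbf{WS}$, with $\mathbf W=\mathbf{BA}$. It separates the sources if each row $\mathbf w_i$ of $\mathbf W$ has a single nonzero entry. One way to find such a matrix is to minimize, over all invertible matrices, the mutual information of the outputs:

$$C(\mathbf W)=\sum_{i=1}^K H(Y_i)-\log|\det\mathbf W|-\sum_{k=1}^K H(S_k),\tag{1}$$

where $H$ is the differential entropy. A local minimum that does not separate the sources is called *spurious*. Since $C$ is unchanged when rows are rescaled, *strict* will mean strict up to such rescaling. Another way, available for sources of finite variance, is to extract one output at a time by maximizing its negentropy $\frac12\log[2\pi e\,\mathrm{var}(Y)]-H(Y)$.

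Pham and Vrins [1] proved that both criteria have spurious optima for two sources with two narrow normal modes. They also found that, for two sources with a common symmetric density, the second order conditions of the two criteria coincide at the sum and the difference of the sources. Vrins, Pham and Verleysen [2] obtained spurious entropy minima for any number of strongly multimodal sources. Recently, Luo [3] showed that the entropy of a mixture of two sources can fail to be concave in the squared weights even for strongly log-concave densities. In the opposite direction, Eskenazis and Gavalakis [4], extending [5], proved this concavity for scale mixtures of centered normal densities, which makes them a favorable class for the negentropy.

The obstructions in [1]–[3] are already present with two sources. We show that on the favorable class of [4] the mutual information has spurious minima of another kind, which may need arbitrarily many sources to appear.

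Section II deals with the symmetric stable laws, a standard model of impulsive signals [6]. They are normal scale mixtures, and hence unimodal. We bound from below the number of sources that a spurious minimum must mix, and construct examples that attain the bound asymptotically as $\alpha\downarrow1$. For $\alpha=1$ the criterion has the same form as the range criterion for bounded sources, which is known to have no spurious minima [7]. Section III gives a finite variance example, which shows that the agreement between the two criteria found in [1] does not extend to seven or more sources.

## II. Spurious minima of the mutual information for stable sources

In this section the sources are symmetric stable with a common exponent $\alpha\in(0,2)$. Their scales can be absorbed in $\mathbf A$, so we take $\mathrm E\,e^{\mathrm itS_k}=e^{-|t|^\alpha}$. This law has a bounded density and a finite logarithmic moment, hence a finite entropy. As $Y_i$ is distributed like $\|\mathbf w_i\|_\alpha S_1$, where $\|\mathbf w\|_\alpha^\alpha=\sum_a|w_a|^\alpha$, criterion (1) is exactly

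$$C(\mathbf W)=\sum_{i=1}^K\log\|\mathbf w_i\|_\alpha-\log|\det\mathbf W|.\tag{2}$$

For $\alpha>1$, the stationary points of (2) with normalized rows are known in geometry as the Auerbach bases of $\ell_\alpha^K$ (see [8]). We put

$$\beta=\alpha-1,$$

and write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix.

### A. Second order conditions

Given $\mathbf W$, define

$$\mathbf V=(\mathbf W^{-1})^{\mathrm T},\qquad M_{ia}=|W_{ia}|^\alpha/\|\mathbf w_i\|_\alpha^\alpha .$$

Thus $M_{ia}$ is the share of source $a$ in output $i$. Criterion (2) is not twice differentiable with respect to a zero entry, so we first perturb only the nonzero entries. For an array $u=(u_{ia})$ indexed by them, let $\Delta_{ia}=u_{ia}W_{ia}$, with $\Delta_{ia}=0$ elsewhere. Then $\mathcal E=\Delta\mathbf W^{-1}$ is the relative increment used in [1]. Put

$$\bar u_i=\sum_aM_{ia}u_{ia},\qquad\langle u,u'\rangle=\sum_{i,a}M_{ia}u_{ia}u'_{ia},\qquad Q(u)=\beta\langle u,u\rangle+\mathrm{tr}(\mathcal E^2).$$

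Expanding $\alpha^{-1}\log\sum_aM_{ia}(1+u_{ia})^\alpha$ and $\log\det(\mathbf I+\mathcal E)$ gives

$$C(\mathbf W+\Delta)=C(\mathbf W)+\sum_{i,a}(M_{ia}-W_{ia}V_{ia})u_{ia}+\frac12\Big\{Q(u)-\alpha\sum_i\bar u_i^2\Big\}+O(\|u\|^3).\tag{3}$$

At a local minimum, therefore,

$$M_{ia}=W_{ia}V_{ia}\ \text{ for all }i,a,\qquad Q(u)\ge0\ \text{ for all }u.\tag{4}$$

Since $\mathbf W\mathbf V^{\mathrm T}=\mathbf V^{\mathrm T}\mathbf W=\mathbf I$, all rows and columns of $\mathbf M$ then sum to one.

In the converse direction we have the following result, where $u$ is called *centered* if all $\bar u_i$ vanish. The lemmas are proved in the Appendix.

*Lemma 1:* Let $1<\alpha<2$. Assume that

$$V_{ia}=\mathrm{sign}(W_{ia})\,|W_{ia}|^\beta/\|\mathbf w_i\|_\alpha^\alpha\quad\text{for all }i,a,\tag{5}$$

and that $Q(u)>0$ for every centered $u\ne0$. Then $\mathbf W$ is a strict local minimum of (2). So is $\mathrm{diag}(\mathbf W,\mathbf I)$, for any larger number of sources.

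### B. A lower bound on the number of sources

We draw two consequences from (4). The first says that no source has a large share in a mixed output. The second says that two outputs have little overlap. It comes from applying the determinant test of [1] to a pair of rows.

*Lemma 2:* Let $\mathbf W$ be a local minimum of (2).

(a) Every entry $m$ of $\mathbf M$ satisfies $m(1-m)(\beta-m)\ge0$.

(b) If $\alpha>1$, then $\sum_a\sqrt{M_{ia}M_{ja}}\le\beta$ whenever $i\ne j$.

These requirements are compatible only when there are many sources.

**Theorem 1:** If $0<\alpha\le1$, criterion (2) has no spurious local minimum, whatever $K$ is. If $1<\alpha<2$, then at any spurious local minimum, strict or not, the number $n\le K$ of outputs that mix several sources satisfies

$$n\ \ge\ 1+\frac{2-\alpha}{(\alpha-1)^2}.$$

*Proof:* If $\beta\le0$, Lemma 2(a) forces all entries of $\mathbf M$ to be $0$ or $1$, so $\mathbf W$ separates the sources.

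Let $\beta>0$. Delete from $\mathbf M$ the rows and columns that contain an entry $1$. There remains an $n\times n$ matrix, with $n>0$, whose rows and columns sum to one and whose entries are at most $\beta$. For this matrix $\sqrt{M_{ia}}\ge M_{ia}/\sqrt\beta$, so Lemma 2(b) gives

$$\frac n\beta\le\sum_a\Big(\sum_i\sqrt{M_{ia}}\Big)^2=n+\sum_{i\ne j}\sum_a\sqrt{M_{ia}M_{ja}}\le n+n(n-1)\beta .$$

Hence $n\ge1+(1-\beta)/\beta^2$. ∎

### C. Examples from projective planes

The last computation is a weighted form of the double counting used for the Zarankiewicz problem, in which projective planes are extremal [9]. For $\beta=1/(q+1)$, equality would require $q^2+q+1$ outputs, each mixing $q+1$ sources, with any two outputs sharing exactly one source. We now show that a small correction of this pattern is a local minimum for a slightly larger $\beta$.

Let $1<\alpha<2$, let $q$ be a prime power, and let $K=q^2+q+1$. Let $\mathbf N$ be the line–point incidence matrix of the projective plane of order $q$, and let $\mathbf J$ be the $K\times K$ matrix of ones. Each row and column of $\mathbf N$ contains $q+1$ ones, and $\mathbf{NN}^{\mathrm T}=q\mathbf I+\mathbf J$. Choose $\tau\in(0,1/q)$ such that

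$$1-q(\tau+\delta)+q(q-1)\tau\delta=0,\qquad\text{where }\delta=\tau^{1/\beta}.\tag{6}$$

Such a $\tau$ exists because the left hand side equals $1$ at $\tau=0$ and $-\delta$ at $\tau=1/q$. Our example is

$$\mathbf W=\mathbf N-\delta(\mathbf J-\mathbf N).\tag{7}$$

*Lemma 3:* The matrix (7) is invertible and satisfies (5). Put $c=q(1+\tau)(1+\delta)$ and $\gamma=1+1/q$. Let $x$ and $y$ be the norms of the parts of $\Delta$ on which $N_{ia}=1$ and $N_{ia}=0$, respectively. Then

$$c\,Q(u)\ge(\beta-\gamma/q)\,x^2-2\gamma xy+(\beta q^{1/\beta-1}-\gamma)\,y^2 .$$

Moreover, $C(\mathbf W)=K(1/\alpha-1/2)\log q+O(q)$, uniformly in $\alpha$.

**Theorem 2:** Let $1<\alpha<2$, and let $q$ be a prime power such that

$$\beta>\gamma/q\qquad\text{and}\qquad(\beta-\gamma/q)(\beta q^{1/\beta-1}-\gamma)>\gamma^2 .\tag{8}$$

Then (2) has a strict spurious local minimum for every $K\ge q^2+q+1$. Condition (8) holds for all sufficiently large $q$. If $\alpha\le5/4$, it holds as soon as $q\ge2+1/(\alpha-1)$.

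*Proof:* Under (8), the quadratic form in Lemma 3 is positive definite, and Lemma 1 applies. As $1/\beta>1$, condition (8) holds for large $q$.

Now let $\beta\le1/4$ and $q\ge2+1/\beta$. Then $\gamma<1+\beta$ and $\gamma/q<1/(q-1)\le\beta/(1+\beta)$, so $\beta-\gamma/q>\beta^2/(1+\beta)$. Also $\beta q^{1/\beta-1}\ge\beta q^3\ge(1+2\beta)^3/\beta^2$. The product in (8) thus exceeds

$$\frac{(1+2\beta)^3}{1+\beta}-\beta^2>(1+2\beta)^2-\beta^2>(1+\beta)^2>\gamma^2 .\qquad∎$$

**Corollary:** Let $K^*(\alpha)$ be the least number of sources for which (2) has a spurious local minimum. For $\alpha\in(0,2)$, this number is finite if and only if $\alpha>1$, and

$$\lim_{\alpha\downarrow1}\,(\alpha-1)^2K^*(\alpha)=1 .$$

*Proof:* Combine Theorems 1 and 2. By the prime number theorem, the least prime $q\ge2+1/\beta$ satisfies $\beta q\to1$ as $\beta\to0$. ∎

For instance, taking $q=13$ and $q=103$ gives

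$$91\le K^*(1.1)\le183,\qquad 9901\le K^*(1.01)\le10713 .$$

These minima are far from optimal. By Lemma 3, their mutual information is asymptotic to $\frac14K\log K$ as $\alpha\downarrow1$, with $K=q^2+q+1$, whereas the global minimum is zero.

### D. An example with seven sources

For $\alpha$ near $2$, condition (8) needs a very large plane, but a much smaller example exists. Let $\mathbf R$ be the classical $7\times7$ circulant weighing matrix with first row

$$[-1\quad1\quad1\quad0\quad1\quad0\quad0].$$

Any two of its rows are orthogonal and have exactly two nonzero positions in common. Hence $\mathbf W_7=\mathbf R/2$ is orthogonal, and it satisfies (5).

*Lemma 4:* If $\Delta$ vanishes wherever $\mathbf W_7$ does, and $\mathcal E=\Delta\mathbf W_7^{\mathrm T}$ has zero diagonal, then $\mathrm{tr}(\mathcal E^2)\ge-\frac34\|\Delta\|^2$.

Here $\langle u,u\rangle=\|\Delta\|^2$ and $\bar u_i=\mathcal E_{ii}$, so $Q(u)\ge(\beta-\frac34)\|\Delta\|^2$ for centered $u$. By Lemma 1, $K^*(\alpha)\le7$ for $7/4<\alpha<2$.

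## III. Comparison with the negentropy

The stable sources above have infinite variance, so their negentropy is not defined. To compare the two criteria we take, as in [1], a mixture of two normal densities. Ours differ in variance rather than in mean:

$$p_S(s)=\varepsilon\,\phi(s)+(1-\varepsilon)\,\phi(s/\sigma)/\sigma,\qquad0<\varepsilon\le1/6,\quad0<\sigma<1,\tag{9}$$

where $\phi$ is the standard normal density. This density is symmetric and unimodal. We can write $S_a=\sqrt{v_a}\,Z_a$, where $Z_a$ is standard normal, $v_a$ equals $1$ with probability $\varepsilon$ and $\sigma^2$ otherwise, and all these variables are independent.

*Lemma 5:* Let the sources have density (9). There are numbers $\kappa$ and $\Lambda$, depending only on $\varepsilon$ and $\sigma$, with the following property. Let $\mathbf w$ be a row of $\mathrm{diag}(\mathbf W_7,\mathbf I)$. Let $\mathbf d$ be orthogonal to $\mathbf w$, with parts $\mathbf d'$ and $\mathbf d''$ on the nonzero and zero positions of $\mathbf w$. Then

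$$H((\mathbf w+\mathbf d)\cdot\mathbf S)\ge H(\mathbf w\cdot\mathbf S)+\tfrac12\{(1-\kappa)\|\mathbf d'\|^2+\Lambda\|\mathbf d''\|^2\}+O(\|\mathbf d\|^3).$$

For fixed $\varepsilon$, one has $\limsup\kappa\le15/64$ and $\Lambda\to\infty$ as $\sigma\to0$.

**Theorem 3:** Let $K\ge7$ sources have density (9). Then every local maximum of the negentropy extracts a single source. However, if $\sigma$ is small enough (depending only on $\varepsilon$), the orthogonal matrix $\mathbf W=\mathrm{diag}(\mathbf W_7,\mathbf I)$ is a strict spurious local minimum of the mutual information, with or without the orthogonality constraint.

*Proof:* The first statement follows from the concavity argument of [4], [5], which we repeat to obtain strictness. Maximizing the negentropy amounts to minimizing $H(\mathbf w\cdot\mathbf S)$ on the unit sphere. With $\lambda_a=w_a^2$, the output is distributed like $\sqrt{\boldsymbol\lambda\cdot\mathbf v}\,Z$, with $Z$ standard normal and independent of $\mathbf v$. Denote its entropy by $f(\boldsymbol\lambda)$.

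Fix $\boldsymbol\lambda^0$ and write the corresponding density as $\exp g(y^2)$. The function $g$ is the logarithm of a positive combination of at least two distinct exponentials, so it is strictly convex. By Gibbs' inequality,

$$f(\boldsymbol\lambda)\le-\mathrm E\,g\big((\boldsymbol\lambda\cdot\mathbf v)Z^2\big),$$

with equality at $\boldsymbol\lambda^0$. Suppose that $\lambda_a^0,\lambda_b^0>0$ with $a\ne b$, and replace them by $\lambda_a^0+t$ and $\lambda_b^0-t$. The right hand side is strictly concave in $t$, because $v_a\ne v_b$ with positive probability. For each small $t\neq0$, one of the moves $\pm t$ therefore lowers the entropy. So $\boldsymbol\lambda^0$ is not a local minimum.

For the second statement, any matrix near $\mathbf W$ can be written, after rescaling its rows, as $\mathbf W+\Delta$ with $\mathcal E=\Delta\mathbf W^{\mathrm T}$ of zero diagonal. Let $x$ and $y$ be the norms of the parts of $\Delta$ on the nonzero and zero entries of $\mathbf W$. Lemma 4 and the Cauchy–Schwarz inequality give $\mathrm{tr}(\mathcal E^2)\ge-\frac34x^2-2xy-y^2$. With Lemma 5, we obtain

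$$C(\mathbf W+\Delta)-C(\mathbf W)\ge\tfrac12\big\{(\tfrac14-\kappa)x^2-2xy+(\Lambda-1)y^2\big\}+O(\|\Delta\|^3).$$

Since $15/64<1/4$ and $\Lambda\to\infty$, this form is positive definite for small $\sigma$. ∎

## IV. Conclusion

For non Gaussian symmetric stable sources with a common exponent, the mutual information has spurious minima in some dimension exactly when $\alpha>1$. The first such dimension is asymptotic to $(\alpha-1)^{-2}$ as $\alpha\downarrow1$. Consequently, there is no fixed number of sources up to which the absence of spurious minima guarantees their absence in general. From seven sources on, the mutual information can also have spurious minima for finite variance sources whose negentropy has no spurious maximum. We have not determined the exact value of $K^*(\alpha)$ for a given $\alpha$, nor whether seven is the least number of sources possible in Theorem 3.

## Appendix: Proofs of Lemmas

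### Proof of Lemma 1

After rescaling its rows, a matrix near $\mathbf W$ has the form $\mathbf W+\Delta$ with $\sum_aV_{ia}\Delta_{ia}=0$ for all $i$. Split $\Delta$ into its parts $\Delta'$ and $\Delta''$ on the nonzero and zero entries of $\mathbf W$. By (5), $\mathbf V$ vanishes wherever $\mathbf W$ does, and $M_{ia}=W_{ia}V_{ia}$. So $\Delta'$ corresponds to a centered $u$, and (3) gives $C(\mathbf W+\Delta')-C(\mathbf W)\ge c_1\|\Delta'\|^2$ for small $\Delta$, with $c_1>0$.

Adding $\Delta''$ increases the $\alpha$-th power of the norm of row $i$ by $\sum_a|\Delta''_{ia}|^\alpha$. It therefore increases the sum in (2) by at least $c_2\|\Delta''\|^\alpha$, with $c_2>0$. The gradient of $\log|\det|$ at $\mathbf W$ is $\mathbf V$, which is orthogonal to $\Delta''$. So adding $\Delta''$ changes that term by at most $c_3\|\Delta''\|(\|\Delta'\|+\|\Delta''\|)$. Altogether,

$$C(\mathbf W+\Delta)-C(\mathbf W)\ge\frac{c_1}2\|\Delta'\|^2+c_2\|\Delta''\|^\alpha-\Big(c_3+\frac{c_3^2}{2c_1}\Big)\|\Delta''\|^2 .$$

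As $\alpha<2$, this is positive for small $\Delta\ne0$. The matrix $\mathrm{diag}(\mathbf W,\mathbf I)$ satisfies the same assumptions, because a centered $u$ vanishes on the identity block. ∎

### Proof of Lemma 2

(a) Let $m=M_{ia}>0$. Write $T(u,u')=\mathrm{tr}(\mathcal E\mathcal E')$ for the symmetric bilinear form associated with $\mathrm{tr}(\mathcal E^2)$, and let $\mathbf e_k$ be the coordinate vectors.

If $u'$ is the indicator of row $i$, then $\mathcal E'=\mathbf e_i\mathbf e_i^{\mathrm T}$, and by (4)

$$T(u,u')=\sum_b\Delta_{ib}V_{ib}=\langle u,u'\rangle .$$

If $u'$ is the indicator of column $a$, then $\mathcal E'=\mathbf W\mathbf e_a\mathbf e_a^{\mathrm T}\mathbf W^{-1}$, and

$$T(u,u')=(\mathbf W^{-1}\Delta)_{aa}=\sum_j\Delta_{ja}V_{ja}=\langle u,u'\rangle .$$

Let $r$ be the sum of these two indicators, and let $h$ be the indicator of the single entry $(i,a)$. Then

$$\langle h,h\rangle=m,\quad T(h,h)=m^2,\quad T(h,r)=\langle h,r\rangle=2m,\quad T(r,r)=\langle r,r\rangle=2+2m .$$

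Hence $Q(h-tr)=\beta m+m^2-4\alpha mt+2\alpha(1+m)t^2$. At $t=m/(1+m)$ this equals

$$\frac{m(1-m)(\beta-m)}{1+m},$$

which is nonnegative by (4).

(b) By (4), $V_{ia}\ne0$ whenever $W_{ia}\ne0$. Define

$$G_{ij}=\sum_{a:\,W_{ia}\ne0}M_{ia}(V_{ja}/V_{ia})^2 .$$

Take $u_{ia}=xV_{ja}/V_{ia}$ in row $i$, $u_{ja}=yV_{ia}/V_{ja}$ in row $j$, and zero in the other rows. Only rows $i$ and $j$ of $\mathcal E$ can be nonzero. We have $\mathcal E_{ii}=x\sum_aW_{ia}V_{ja}=0$ and $\mathcal E_{ij}=xG_{ij}$. Likewise $\mathcal E_{jj}=0$ and $\mathcal E_{ji}=yG_{ji}$. Thus

$$Q(u)=\beta(G_{ij}x^2+G_{ji}y^2)+2G_{ij}G_{ji}\,xy .$$

This is nonnegative for all $x,y$, so $G_{ij}G_{ji}\le\beta^2$. In a column where both rows are nonzero, the corresponding terms of $G_{ij}$ and $G_{ji}$ have product $M_{ia}M_{ja}$. The Cauchy–Schwarz inequality then gives $\sum_a\sqrt{M_{ia}M_{ja}}\le\sqrt{G_{ij}G_{ji}}\le\beta$. ∎

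### Proof of Lemma 3

Let $\mathbf U=\mathbf N-\tau(\mathbf J-\mathbf N)$, whose entries are $\mathrm{sign}(W_{ia})|W_{ia}|^\beta$. Given two distinct lines, one point lies on both, $q$ points lie on each alone, and $q^2-q$ lie on neither. So the off-diagonal entries of $\mathbf{WU}^{\mathrm T}$ equal the left hand side of (6), and vanish. The diagonal entries are $\|\mathbf w_i\|_\alpha^\alpha=q+1+q^2\tau\delta$, which equals $c$ by (6). Hence $\mathbf V=\mathbf U/c$, which is (5).

We next bound the operator norm of $\mathbf U$. Let $\mathbf 1$ be the vector of ones. On its orthogonal complement, the singular values of $\mathbf U$ and $\mathbf W$ are $(1+\tau)\sqrt q$ and $(1+\delta)\sqrt q$. On $\mathbf 1$ they are $q+1-q^2\tau$ and $q+1-q^2\delta$. These last two numbers lie in $(1,q+1)$ and have product $c$. The first is the smaller, since $\delta<\tau$. The squared operator norm of $\mathbf U$ is therefore at most $\max\{c,\,q(1+\tau)^2\}\le\gamma c$. Consequently, for any matrices $\mathbf D_1,\mathbf D_2$,

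$$|\mathrm{tr}(\mathbf D_1\mathbf U^{\mathrm T}\mathbf D_2\mathbf U^{\mathrm T})|\le\gamma c\,\|\mathbf D_1\|\,\|\mathbf D_2\|.\tag{10}$$

A much better lower bound holds for the part $\mathbf D$ of $\Delta$ on which $N_{ia}=1$. Put $\mathbf r=\mathbf{D1}$ and $\mathbf s=\mathbf D^{\mathrm T}\mathbf 1$. A product $D_{ia}N_{ja}D_{jb}N_{ib}$ vanishes unless the lines $i,j$ both contain the points $a,b$, and this forces $i=j$ or $a=b$. Therefore

$$\mathrm{tr}(\mathbf{DN}^{\mathrm T}\mathbf{DN}^{\mathrm T})=\|\mathbf r\|^2+\|\mathbf s\|^2-x^2 .$$

Since $\mathbf U=(1+\tau)\mathbf N-\tau\mathbf J$,

$$\mathrm{tr}(\mathbf{DU}^{\mathrm T}\mathbf{DU}^{\mathrm T})=(1+\tau)^2(\|\mathbf r\|^2+\|\mathbf s\|^2-x^2)-2\tau(1+\tau)\,\mathbf r^{\mathrm T}\mathbf{Ns}+\tau^2(\mathbf 1^{\mathrm T}\mathbf r)^2 .$$

Now $2\mathbf r^{\mathrm T}\mathbf{Ns}\le(q+1)(\|\mathbf r\|^2+\|\mathbf s\|^2)$ and $\tau(q+1)\le1+\tau$. The trace is thus at least $-(1+\tau)^2x^2\ge-(\gamma c/q)x^2$.

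Applying (10) to the remaining terms of $c^2\,\mathrm{tr}(\mathcal E^2)=\mathrm{tr}(\Delta\mathbf U^{\mathrm T}\Delta\mathbf U^{\mathrm T})$, we get

$$c\,\mathrm{tr}(\mathcal E^2)\ge-(\gamma/q)x^2-2\gamma xy-\gamma y^2 .$$

On the other hand, $c\langle u,u\rangle=x^2+\delta^{\beta-1}y^2$, and $\delta^{\beta-1}=\tau^{1-1/\beta}\ge q^{1/\beta-1}$. This proves the bound on $Q$.

Finally, the singular values of $\mathbf W$ give

$$C(\mathbf W)=\frac K\alpha\log c-(K-1)\log[(1+\delta)\sqrt q]-\log(q+1-q^2\delta).$$

The last assertion follows from $0<\delta<\tau<1/q$. ∎

### Proof of Lemma 4

Write $\Delta_{ia}=u_{ia}R_{ia}/2$, so that $\|\Delta\|^2=\|u\|^2/4$ and every row of $u$ sums to zero. We have

$$16\,\mathrm{tr}(\mathcal E^2)=\sum_{i,j,a,b}u_{ia}u_{jb}\,R_{ia}R_{ja}R_{jb}R_{ib}.$$

If $i\ne j$ and $a\ne b$, a nonzero product of the four entries of $\mathbf R$ equals $-1$, by the orthogonality of rows $i$ and $j$. Join the positions $(i,a)$ and $(j,b)$ in that case. Let $\mathbf O$ be the adjacency matrix of the resulting graph on the 28 nonzero positions. Separating the terms with $i=j$ or $a=b$ gives

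$$16\,\mathrm{tr}(\mathcal E^2)=\sum_a\Big(\sum_iu_{ia}\Big)^2-\|u\|^2-u^{\mathrm T}\mathbf Ou .$$

It is thus enough to show that $u^{\mathrm T}\mathbf Ou\le2\|u\|^2$ when $u$ is orthogonal to the constants.

Denote the position $(i,i+d)$ by $[i,d]$, with $d\in\{0,1,2,4\}$ and indices modulo 7. For $d\in\{1,2,4\}$, rows $i$ and $i+d$ share the columns $i+d$ and $i+2d$. The edges are therefore

$$[i,d]\sim[i+d,d]\quad\text{and}\quad[i,2d]\sim[i+d,0],\qquad d\in\{1,2,4\}.$$

This is the Coxeter graph, whose known spectrum is quickly recomputed. The Fourier transform in $i$ splits $\mathbf O$ into seven Hermitian $4\times4$ blocks, indexed by $k$ modulo 7. The diagonal of a block consists of $0$ and the three numbers $2\cos(2\pi kd/7)$, $d=1,2,4$. Its off-diagonal entries have modulus one in the first row and column, and vanish elsewhere. Its characteristic polynomial is thus $zP(z)-P'(z)$, where $P(z)=\prod_{d=1,2,4}[z-2\cos(2\pi kd/7)]$.

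For $k=0$ this is $(z-3)(z-2)^2(z+1)$. For $k\ne0$ we have $P(z)=z^3+z^2-2z-1$, and it is $(z-2)(z+1)(z^2+2z-1)$. The simple eigenvalue $3$ belongs to the constants, and all other eigenvalues are at most $2$. ∎

### Proof of Lemma 5

Let $\phi_t$ be the centered normal density of variance $t$. The output with squared weights $\boldsymbol\lambda$ has density $\mathrm E\,\phi_{\boldsymbol\lambda\cdot\mathbf v}$. This is a finite normal mixture, so its entropy $f(\boldsymbol\lambda)$ is smooth near $\boldsymbol\lambda^0=(w_a^2)$ and can be differentiated under the integral sign. Let $p$ be the density at $\boldsymbol\lambda^0$, and put $t=\boldsymbol\lambda^0\cdot\mathbf v$.

Passing from $\mathbf w$ to $\mathbf w+\mathbf d$ increases $\lambda_a$ by $\eta_a+d_a^2$, where $\eta_a=2w_ad_a$ and $\sum_a\eta_a=0$. Hence the entropy changes by

$$\sum_a(\eta_a+d_a^2)\,\partial_af+\tfrac12\,\boldsymbol\eta^{\mathrm T}(\nabla^2f)\,\boldsymbol\eta+O(\|\mathbf d\|^3).\tag{11}$$

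If $w_a=0$, then $v_a$ is independent of $t$. From $\partial_t\phi_t=\frac12\phi_t''$ and an integration by parts,

$$2\,\partial_af=\mathrm E(v_a)\int\frac{p'^2}p\ge\varepsilon\Big(\int|p'|\Big)^2=4\varepsilon\,p(0)^2\ge\frac{2\varepsilon(1-\varepsilon)^8}{\pi\sigma^2}.$$

We take the last expression as $\Lambda$. For a row of the identity block, $\mathbf d'=\boldsymbol\eta=0$, and this already gives the stated inequality.

Now let $\mathbf w$ have four nonzero entries, so that $\|\boldsymbol\eta\|=\|\mathbf d'\|$. By symmetry, the derivatives $\partial_af$ at these four positions are equal. Their value is $1/2$, because $f(s\boldsymbol\lambda)=f(\boldsymbol\lambda)+\frac12\log s$. The first sum in (11) is therefore at least $\frac12\|\mathbf d'\|^2+\frac12\Lambda\|\mathbf d''\|^2$.

For the second term, exchangeability gives $\mathrm E(\boldsymbol\eta\cdot\mathbf v\mid t)=0$. The first derivative of the density in the direction $\boldsymbol\eta$ thus vanishes, and

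$$\boldsymbol\eta^{\mathrm T}(\nabla^2f)\,\boldsymbol\eta=-\mathrm E[(\boldsymbol\eta\cdot\mathbf v)^2\,\ell''(t)],\qquad\text{where }\ell(t)=\int\phi_t\log p .$$

The variable $t$ takes the values $t_n=\sigma^2+(1-\sigma^2)n/4$ for $0\le n\le4$, and $\boldsymbol\eta\cdot\mathbf v=0$ when $n$ is $0$ or $4$. Also $\mathrm E(\boldsymbol\eta\cdot\mathbf v)^2=\mathrm{var}(v_1)\|\boldsymbol\eta\|^2$. The stated inequality therefore holds with

$$\kappa=\mathrm{var}(v_1)\max_{1\le n\le3}\ell''(t_n),\qquad\mathrm{var}(v_1)\le\varepsilon(1-\varepsilon)\le5/36 .$$

It remains to bound $\ell''(t_n)=\int(\partial_t^2\phi_t)|_{t=t_n}\log p$ as $\sigma\to0$. For $y\ne0$, $\log p(y)$ tends to $g_0(y^2)$, where

$$g_0(z)=\log\sum_{n=1}^4b_ne^{-2z/n}$$

with positive constants $b_n$. We have $\varepsilon^4\phi(y)\le p(y)\le1/|y|$. Moreover, $|\partial_t^2\phi_t(y)|$ is bounded by a multiple of $(1+y^4)e^{-y^2/2}$ for $t\in[1/4,1]$. By dominated convergence, for $n=1,2,3$,

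$$\ell''(t_n)\to\frac{d^2}{dt^2}\,\mathrm E\,g_0(tZ^2)\Big|_{t=n/4}=\mathrm E\big[Z^4g_0''(nZ^2/4)\big].$$

Now $g_0''(z)$ is the variance of a distribution on the four numbers $2/n$, which lie in $[1/2,2]$. Hence $0\le g_0''\le9/16$. As $\mathrm EZ^4=3$,

$$\limsup_{\sigma\to0}\kappa\le\frac5{36}\cdot\frac{27}{16}=\frac{15}{64}.\qquad∎$$
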